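# The Value of Adaptive Scenario Sampling in Stochastic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many visits to scenario costs are needed to solve a convex stochastic MPC problem with $N$ scenarios, when the order of future visits may be chosen only $R$ times. For polylogarithmic horizon and dimensions, the worst-case answer is $N+N^{3/2}/R^2$, up to an arbitrarily small power of $N$. Only oracle calls are counted, and all other computation is free. The lower bound concerns the first input alone, at constant accuracy. It uses smooth, strongly convex costs with condition number about $N$ and scenario-dependent terminal terms. On this class, cyclic, shuffled and fixed random sampling give no polynomial gain over batch methods, whatever the metric or memory. In contrast, $N^{1/4}$ revisions of the order give almost linear complexity.**

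## I. Introduction

Stochastic Model Predictive Control (SMPC) chooses an input by minimizing an expected cost over a finite horizon. When the uncertainty is described by a tree with $N$ scenarios, this cost is a finite sum

$$F(u)=\sum_{\nu}p_\nu f_{[\nu]}(u). \tag{1}$$

Each term involves only the inputs along one path. The tree is typically huge while the state dimension is modest, and only the input at the root is applied.

Themelis, Villa, Patrinos and Bemporad [1] proposed treating (1) one scenario at a time, to avoid the cost of sweeping the tree. Their algorithm SAAGA equips SAGA [2] with an adaptive metric and draws scenarios from the distribution $p$. Their proposal raises two questions. Can a method of this kind beat every batch method? And how much does the rule for choosing scenarios matter?

We answer both in the oracle model. Suppose that a method may fix the order of its future visits $R$ times, and is otherwise unrestricted. On the class of problems defined in §IV, the number of visits it needs is

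$$N+\frac{N^{3/2}}{R^2},$$

up to an arbitrarily small power of $N$. Three cases are worth recording.

| Choice of scenarios | Visits |
|---|---|
| batch, cyclic, shuffled, or any fixed distribution | $N^{3/2}$ |
| revised once every $N$ visits | $N^{7/6}$ |
| revised $N^{1/4}$ times or more | $N$ |

We define the model and discuss earlier work in §II. In §III we analyze a path-following routine that consults few functions in most of its rounds. The SMPC problem and the main theorems are stated in §IV. We prove the upper bound in §V and the lower bound in §VI, and comment on their scope in §VII.

## II. Incremental methods

### A. Visits and plans

A *visit* to scenario $\nu$ is an access to $f_{[\nu]}$ through an oracle. A *plan* is a sequence of scenarios. A method visits scenarios in the order of its current plan, and what it asks in each visit may depend on all earlier answers. At any time it may stop, or replace the plan using everything it knows. Methods may be randomized. We denote by $R$ and $W$ their budgets of plans and visits.

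A sampling sequence that does not depend on the answers can be drawn in advance. Hence SAGA, SAAGA, their cyclic and shuffled versions, full-gradient methods and progressive hedging [3] all have $R=1$. Samplers that learn their distribution, such as that of [4], use a new plan at each update.

### B. Earlier work

The standard finite-sum lower bounds either use high-dimensional components [5] or restrict the form of the updates [6], [7]. They do not apply to unrestricted methods when each component has few variables.

The closest work is by Dong, Jiang, Lee, Padmanabhan and Ye [8]. They minimize a sum of $N$ low-dimensional convex functions with almost linearly many oracle calls, selecting components with full adaptivity. They also note that a standard interior-point method takes about $N^{3/2}$ calls. Thus our upper bound was known for $R=1$ and for unrestricted $R$. Their lower bound is linear in $N$, and does not show that selection is necessary. The intermediate upper bounds and the matching lower bound are the contribution of this paper.

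Lower bounds for parallel convex optimization [9], [10] use a function whose dimension exceeds the number of rounds. The on-the-fly methods of [11], [12] avoid dependence on the tree size, at a cost exponential in a power of the inverse accuracy.

Several of our tools are borrowed. Section III combines the entropic barrier [13] with the exponential potential and dyadic lazy updates of robust interior-point methods [14], [15], [16]. Section VI uses pointer chasing [17], set systems with small intersections [18], and a shielding term in the spirit of the wall function of [10].

## III. Lazy path following

The notation of this section is local to it. Consider

$$\text{minimize }\ \sum_{i=1}^J f_i(z_i)\quad\text{subject to }\ z\in\mathcal A,\ \ z_i\in Z_i. \tag{2}$$

The $Z_i$ are known convex bodies of dimension at most $d$, and the $f_i:Z_i\to[-B,B]$ are convex and continuous. The known linear subspace $\mathcal A$ contains the vector $z^0$ of centroids of the $Z_i$.

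For $\lambda>0$ and $\theta\in\mathcal A^\perp$, put $V_i=\lambda f_i-\langle\theta_i,\cdot\rangle$. Let $\mu_i$ and $\Sigma_i$ be the mean and covariance of the density proportional to $e^{-V_i}$ on $Z_i$. We write $\|v\|_H^2=\langle v,Hv\rangle$. An estimate $(\hat\mu,\hat\Sigma)$ of $(\mu,\Sigma)$ is *$\zeta$-accurate* if

$$\|\hat\mu-\mu\|_{\Sigma^{-1}}\le\zeta,\qquad e^{-\zeta}\Sigma\preceq\hat\Sigma\preceq e^{\zeta}\Sigma .$$

We use two standard facts. The constants $c_0,C_0$, and those in $O(\cdot)$, are absolute.

**(F1)** [19, §5] Let $Y$ have dimension at most $d$, mean zero, identity covariance and density proportional to $e^{-V}$, where $V$ is convex and $\min V=0$. Then $\mathbb P[|\langle v,Y\rangle|>s]\le e^{1-s}$ for unit $v$. Every $z$ with $\|z\|\le c_0$ lies in the support and has $V(z)\le C_0d$.

**(F2)** [20], [21] Let a convex body of dimension at most $d+1$ lie between known concentric balls of radii $1$ and $\Omega$. Give it the density proportional to $e^{-s}$, where $s$ is the last coordinate. Sampling yields a $\zeta$-accurate estimate of its mean and covariance, with probability $1-\omega$, from $\mathrm{poly}(d,1/\zeta,\log(\Omega/\omega))$ membership queries.

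**Lemma III.1.** *Replace $V_i$ by $(1+h)V_i-\langle\vartheta,\cdot\rangle$, where $h\ge0$ and $\eta=\|\vartheta\|_{\Sigma_i}+hd$ is below a small absolute constant. The new moments satisfy*

$$\|\mu_i'-\mu_i-\Sigma_i\vartheta\|_{\Sigma_i^{-1}}=O(hd+\eta^2),\qquad e^{-O(\eta)}\Sigma_i\preceq\Sigma_i'\preceq e^{O(\eta)}\Sigma_i .$$

*Proof.* Normalize as in (F1), and let $z^*$ minimize $V$. Since $V((z+z^*)/2)\le V(z)/2$, a change of variables gives $\mathbb E e^{V(Y)/2}\le2^d$. Thus $V(Y)/d$ has an exponential tail with absolute constants. So does $S/\eta$, where $S=\langle\vartheta,Y\rangle-hV(Y)$. For unit $v$ and $j=0,1,2$, it follows that

$$\mathbb E[\langle v,Y\rangle^je^S]=\mathbb E[\langle v,Y\rangle^j(1+S)]+O(\eta^2).$$

These three quantities are $1+O(\eta)$, $\langle v,\vartheta\rangle+O(hd+\eta^2)$ and $1+O(\eta)$. The new density is the old one reweighted by $e^S$, so taking ratios proves the claim. □

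Fix $\varepsilon\in(0,B]$ and a sufficiently small absolute constant $c>0$. Set

$$\zeta=\frac{c}{\log(2J)},\qquad h=\frac{\zeta^2}{d\sqrt J},\qquad \zeta'=\frac{c\zeta}{\log_2(2\bar k)},$$

where $\bar k$ is the least positive integer with $(1+h)^{\bar k}c\zeta/B\ge C_0dJ/\varepsilon$.

---

**Algorithm I** Lazy path following for (2)

INITIALIZE: $z=z^0$, $\theta=0$, $\lambda=c\zeta/B$. Estimate every $(\mu_i,\Sigma_i)$.

For $k=1,\dots,\bar k$:

1. Let $\hat\rho_i=\|z_i-\hat\mu_i\|_{\hat\Sigma_i^{-1}}$. Put $w_i=e^{\hat\rho_i/(10\zeta)}$ if $\hat\rho_i\ge6\zeta$, and $w_i=0$ otherwise.
2. Put $\alpha_i=\zeta w_i/\|w\|$ and $\Delta_i=\alpha_i(z_i-\hat\mu_i)/\hat\rho_i$. Both are zero if $w_i=0$.
3. Write $\Delta=\hat\Sigma\vartheta-\pi$ with $\vartheta\in\mathcal A^\perp$ and $\pi\in\mathcal A$, where $\hat\Sigma=\mathrm{diag}(\hat\Sigma_i)$. Record $\hat\eta_i=\|\vartheta_i\|_{\hat\Sigma_i}+hd$.
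4. Update $z\leftarrow z+\pi$, $\ \theta\leftarrow(1+h)\theta+\vartheta$, $\ \lambda\leftarrow(1+h)\lambda$.
5. Estimate block $i$ again if, for some $2^l$ dividing $k$, the last $2^l$ values of $\hat\eta_i$ sum to more than $\zeta'$.

---

The decomposition in step 3 is orthogonal in the metric $\hat\Sigma^{-1}$. Hence $\|\vartheta\|_{\hat\Sigma}\le\zeta$, and

$$\|\hat\eta\|\le2\zeta. \tag{3}$$

### A. Convergence proof

**Lemma III.2.** *As long as the estimates used are $\zeta$-accurate, every iterate is feasible and satisfies $V_i(z_i)\le\min V_i+C_0d$ for all $i$. The last iterate is then $\varepsilon$-optimal.*

*Proof.* Let $\rho_i=\|z_i-\mu_i\|_{\Sigma_i^{-1}}$, $v_i=e^{\rho_i/(10\zeta)}$ and $\Phi=\sum_iv_i$. We show by induction that $\Phi\le7J$, which implies $\rho_i\le30c$. Initially each density is within a factor $e^{2c\zeta}$ of the uniform one, so $\rho_i=O(c\zeta)$ and the bound holds.

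Assume the bound at the current iterate. Accuracy gives $|\hat\rho_i-\rho_i|\le2\zeta$. If $w_i>0$, then

$$z_i-\mu_i-\Delta_i=\Big(1-\frac{\alpha_i}{\hat\rho_i}\Big)(z_i-\mu_i)+\frac{\alpha_i}{\hat\rho_i}(\hat\mu_i-\mu_i).$$

Its $\Sigma_i^{-1}$-norm is at most $\rho_i-\alpha_i(\hat\rho_i-3\zeta)/\hat\rho_i\le\rho_i-\alpha_i/2$. The last bound also holds if $w_i=0$. The new residual is

$$z_i'-\mu_i'=(z_i-\mu_i-\Delta_i)+(\hat\Sigma_i-\Sigma_i)\vartheta_i-(\mu_i'-\mu_i-\Sigma_i\vartheta_i).$$

Lemma III.1 controls the last term and the change of norm. It gives

$$\rho_i'\le\rho_i-\alpha_i/2+\beta_i,\qquad 0\le\beta_i=O\big(hd+(\zeta+\rho_i)\hat\eta_i\big).$$

By (3), $\|\beta\|=O(c\zeta)$, so $\|\beta\|\le\zeta/100$ for small $c$. Therefore

$$\Phi'-\Phi\le\frac{2\langle v,\beta\rangle-\langle v,\alpha\rangle/4}{10\zeta}\le\frac{\|v\|}{500}-\frac{\|w\|}{50},$$

where we used $v_i\ge0.8w_i$. We also have $v_i\le1.25w_i+3$.

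If $\Phi\ge6J$, then $\|v\|\ge6\sqrt J$. Hence $\|v\|\le2.5\|w\|$ and $\Phi'\le\Phi$. If $\Phi<6J$, then $\Phi'\le e^{1/1000}\Phi\le7J$. This completes the induction.

Since $30c\le c_0$, (F1) gives the first assertion. For feasible $z^*$ we have $\langle\theta,z-z^*\rangle=0$, so

$$\lambda\sum_i\big(f_i(z_i)-f_i(z_i^*)\big)=\sum_i\big(V_i(z_i)-V_i(z_i^*)\big)\le C_0dJ.$$

The choice of $\bar k$ gives the second assertion. □

### B. Implementation issues

**Theorem III.3.** *Let $\omega\in(0,1/2)$. There are $P=\mathrm{poly}(d,\log(JB/(\varepsilon\omega)))$ and a finite list of integers $1\le y_j\le J$, depending only on $J,d,B,\varepsilon,\omega$, such that*

$$\sum_j\sqrt{y_j}\le P\sqrt J \tag{4}$$

*and the following holds. Problem (2) can be solved to accuracy $\varepsilon$, with probability $1-\omega$, by asking in round $j$ for one value of each of at most $y_j$ functions. The values may have errors up to $Be^{-P}$.*

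*Proof.* We make each new estimate $\zeta/2$-accurate.

*Old estimates remain accurate.* The iterations since block $i$ was last estimated split into at most $2\log_2(2\bar k)$ dyadic intervals. None of them triggered step 5, so its values of $\hat\eta_i$ over these iterations sum to at most $2c\zeta$. By induction and Lemma III.1, its mean has moved by $O(c\zeta)$ in the local norm, and its covariance has changed by a factor $e^{O(c\zeta)}$. The estimate is therefore still $\zeta$-accurate.

*The potentials are bounded.* Lemma III.2 and $\langle\theta,z-z^0\rangle=0$ give

$$\sum_i\max_{y\in Z_i}\langle\theta_i,y-z_i^0\rangle\le J(2\lambda B+C_0d).$$

Each summand is nonnegative, and a centroid satisfies $z_i^0-Z_i\subseteq d(Z_i-z_i^0)$. After adding the known constant $\langle\theta_i,z_i^0\rangle$ to $V_i$, we thus have $|V_i|\le\Omega$ with $\Omega=\mathrm{poly}(d,J,B/\varepsilon)$.

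*One estimate is cheap.* Draw $\xi$ uniformly from $[0,1]$ and put $\bar s=\Omega+3+\log(1/(c\zeta))$. Apply (F2), with accuracy $\zeta/4$, to

$$\{(y,s):y\in Z_i,\ V_i(y)+\xi\le s\le\bar s\}.$$

An affine rounding of $Z_i$ supplies the required balls, independently of $\xi$. The marginal density of $y$ is within a factor $1+O(c\zeta)$ of the desired one. So $Q$ membership queries, with $Q$ polynomial in the stated parameters, give a $\zeta/2$-accurate estimate. Each uses at most one value of $f_i$.

Suppose these values have errors up to $\varepsilon'$. For fixed random bits, the sampler has fewer than $2^Q$ possible query points. A point $(y,s)$ can be misclassified only if $|s-V_i(y)-\xi|\le\lambda\varepsilon'$. The probability that any such point exists is at most $2^{Q+1}\lambda\varepsilon'$. Taking $P$ large enough, we can make each estimate fail with probability at most $\omega/(J(\bar k+1))$.

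*Few blocks are estimated.* By (3) and the triangle inequality, at most $(2^{l+1}\zeta/\zeta')^2$ blocks trigger step 5 for a given $l$. Let $2^{l(k)}$ be the largest power of two dividing $k$. Iteration $k$ then takes $Q$ rounds, with at most $6\cdot4^{l(k)}(\zeta/\zeta')^2$ active blocks in each. Initialization takes $Q$ rounds with $J$ blocks. Finally, $\sum_{k\le\bar k}2^{l(k)}\le\bar k\log_2(2\bar k)$, and $\bar k/\sqrt J$ is polynomial in the stated parameters. This proves (4). □

The bounds $y_j$ hold even when an estimate fails, provided we keep the estimated covariances positive definite. If the final point is infeasible, we return $z^0$.

## IV. Problem formulation

### A. Scenario tree

Consider a tree of height $T$ with root $\bullet$ and $N$ leaves, all at level $T$. Node $\nu$ has probability $p_\nu$ and state $x_\nu\in\mathbb R^n$. A node at level $t<T$ also has an input $u_\nu\in\mathcal U_t\subset\mathbb R^m$. The root state is given, and

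$$x_\nu=A_\nu x_{\nu_-}+B_\nu u_{\nu_-},$$

where $\nu_-$ is the parent of $\nu$. Each node has a cost $\ell_\nu(x_\nu,u_\nu)$, or $\ell_\nu(x_\nu)$ at a leaf. The scenario cost $f_{[\nu]}$ is the sum of these costs along the path to leaf $\nu$. We minimize (1). This is the formulation of [1], except that costs may depend on the node.

**Assumption 1.** *The node costs are finite and convex, the $\mathcal U_t$ are convex bodies, and $|f_{[\nu]}|\le B$ on feasible inputs. The tree, probabilities, dynamics, input sets and $B$ are known.*

For the lower bound we restrict the problems. Let $\mathcal P_C(N)$ consist of those satisfying Assumption 1 with

- at most $N$ scenarios, $B=N^3$, and $T,n,m\le(\log N)^C$;
- boxes as input sets;
- 1-strongly convex node costs with $N(\log N)^C$-Lipschitz gradients.

We also strengthen the method by telling it all nonterminal costs and allowing *strong visits*. A strong visit to $\nu$ consists of successive queries, at most as many as there are scenarios. Each query specifies a closed proper convex function $\psi$. The answer is the minimizer $x$ of $\ell_\nu+\psi$, together with the germ of $\ell_\nu$ at $x$.

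Taking $\psi$ to be the indicator of a point gives values and derivatives. Other choices give exact scenario subproblems, as in progressive hedging.

### B. Main results

**Theorem IV.1.** *For every $\gamma>0$ there is a polynomial $P_\gamma$ with the following property. Under Assumption 1, for every $R\ge1$ and $\varepsilon\in(0,B]$, a method with at most $R$ plans finds a feasible $\varepsilon$-optimal policy with probability at least $2/3$. Each visit is one evaluation of a scenario cost, and*

$$W\le N^\gamma P_\gamma\big(T,m,\log(NB/\varepsilon)\big)\Big(N+\frac{N^{3/2}}{R^2}\Big).$$

**Theorem IV.2.** *For every $\gamma>0$ there is $C$ such that the following holds for all large $N$ and all $R\ge1$. Suppose a method uses at most $R$ plans and $W$ strong visits. Suppose also that, on every problem in $\mathcal P_C(N)$, it returns a point within Euclidean distance $1/4$ of the optimal first input with probability at least $2/3$. Then*

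$$W\ge\max\Big\{\frac N3,\ \frac{N^{3/2-\gamma}}{R^2}\Big\}.$$

On $\mathcal P_C(N)$, a $1/32$-optimal policy has its first input within $1/4$ of the optimal one. The theorems therefore match up to an arbitrarily small power of $N$.

If every plan but the last must be followed for $N$ visits, then $R\le1+W/N$, and Theorem IV.2 gives the exponent $7/6$. Theorem IV.1 attains it with $R=\lceil N^{1/6}\rceil$, after padding short plans.

## V. Replanned methods for MPC

This section proves Theorem IV.1.

### A. Interval decomposition

Fix $D=\lceil2/\gamma\rceil$ and $J=\lceil N^{1/D}\rceil$. List the scenarios from left to right. Append copies of the last one, with weight zero, until there are $\bar N=J^D\le2^DN$.

For an interval $I$ of this list, let $\partial I$ be the set of nonleaf nodes on its first or last scenario. The scenarios through any node are consecutive. Hence a node that lies on scenarios both inside and outside $I$ belongs to $\partial I$.

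Define $F_I$, as a function of the inputs on $\partial I$, by minimizing $\sum_{\nu\in I}p_\nu f_{[\nu]}$ over the other inputs. It is convex, continuous and bounded in absolute value by $B$. It has at most $2Tm$ variables.

Split $I$ into $J$ equal intervals $I_1,\dots,I_J$. Evaluating $F_I$ means minimizing $\sum_iF_{I_i}$, with the inputs on $\partial I$ fixed and all copies of each other input equal. This is an instance of (2) with $d=2Tm+1$, after adding a dummy variable to each block. Indeed, the domains are products of input sets, so their centroids agree on shared inputs.

We evaluate $F_I$ by Theorem III.3, computing the $F_{I_i}$ recursively. One additional round evaluates all $J$ blocks at the final point. This returns nearly optimal inputs for $I$ together with their cost. For the whole list we do the same with no input fixed.

A call with tolerances $(\varepsilon,\omega)$ runs Theorem III.3 with $(\varepsilon/2,\omega/2)$. It asks its subcalls for accuracy $\min\{Be^{-P},\varepsilon/(2J)\}$ and divides the remaining failure probability equally among them. Since $D$ is fixed, a single $P=\mathrm{poly}(T,m,\log(NB/\varepsilon))$ makes (4) valid at all levels, including the additional round. Starting from $\omega=1/3$ gives the required policy.

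### B. Choice of plans

A *job* of height $h$ and width $z$ is a set of at most $z$ calls on distinct intervals of length $J^h$. We run these calls in lockstep. If $h\ge1$, their $j$-th rounds together form one job of height $h-1$, to which we assign width $zy_j$. The initial job has height $D$ and width 1. By (4), the jobs of height $h$ satisfy

$$1\le z\le J^{D-h},\qquad \sum_{\text{jobs}}\sqrt z\le P^DJ^{(D-h)/2}. \tag{5}$$

Any job can be served by a single plan, made when the job starts. It involves at most $zJ^h$ scenarios and unfolds into at most $(P\sqrt J)^h$ jobs of height zero. It suffices to sweep its scenarios once for each of these. The plan has length at most $P^DzJ^{3h/2}$.

Fix $\rho\ge1$. Call a job *large* if

$$h\ge1\quad\text{and}\quad zJ^{3h/2}>\bar N^{3/2}/\rho^3.$$

Starting from the initial job, we split each large job into its rounds and serve any other job by one plan.

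*Proof of Theorem IV.1.* A large job has $\sqrt z\ge z^{1/3}>J^{(D-h)/2}/\rho$. By (5), there are at most $P^D\rho$ large jobs of each height. Each splits into at most $P\sqrt J$ jobs. The number of plans is therefore at most $\Lambda\rho$, where $\Lambda=2DP^{D+1}\sqrt J$.

A plan for a job of positive height has length at most $P^D\bar N^{3/2}/\rho^3$. By (5), all jobs of height zero have total width at most $P^D\bar N$. Thus

$$W\le P^D\big(\bar N+\Lambda\bar N^{3/2}/\rho^2\big).$$

Take $\rho=\max\{1,R/\Lambda\}$. If $\rho=1$, the initial job is not large and only one plan is used. Otherwise at most $\Lambda\rho=R$ plans are used. In both cases $W\le P^D(\bar N+\Lambda^3\bar N^{3/2}/R^2)$. Since $J^{3/2}=O(N^\gamma)$, the theorem follows. □

## VI. Worst-case problems

The bound $W\ge N/3$ is elementary. Take $T=1$, equally likely scenarios, $x_\nu=u_\bullet\in[-1,1]$, and half the squared norm as every node cost. Add $\pm2Nx$, with a random sign, to one random terminal cost. The optimal input is $\mp1$, and a method succeeds with probability at most $1/2+W/(2N)$.

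For the other bound, we hide about $\sqrt N$ symbols in the terminal costs. Each can be read only after the preceding one is known, and only at a few leaves. Sparse use of the tree keeps errors along this chain from growing exponentially with its length. Earlier symbols determine which leaves are used later, so old plans are inefficient.

Fix an integer $k\ge2$ with $k+1>3/\gamma$. For large $T$, set

$$L=T^3,\quad r=L^k,\quad a=rL,\quad b=a^2,\quad N=b^T,\quad K=r^T,\quad M=N^6,$$

$$\delta=\frac1{8r},\qquad\eta=\frac{\delta^2}{72},\qquad\kappa=a^6N,\qquad\Gamma=\frac{r^3}{16}.$$

It suffices to prove $W\ge N^{3/2-\gamma/2}/R^2$ for these $N$ and for $R\le N^{1/4}$. Indeed, consecutive values of $N$ have ratio $N^{o(1)}$, and the linear bound covers larger $R$. We may assume $W\le N^2$. Below, $[j]=\{1,\dots,j\}$.

### A. Codes

A *context* of level $t\le T$ is a string in $([r]\times[M])^t$. To all contexts $w$, and all pairs $(w;\tau)$ with $\tau\in[M]$, assign unit vectors $\phi(w)$ and $\phi(w;\tau)$ whose pairwise inner products have absolute value at most $\eta$. By Hoeffding's inequality, normalized random sign vectors of dimension $O(\eta^{-2}T\log(rM))$ suffice.

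**Lemma VI.1.** *Each context $w$ of level less than $T$ can be assigned disjoint $L$-element sets $\chi_w(1),\dots,\chi_w(r)\subset[b]$ with the following properties.*

*(a) For $w\ne w'$, the unions $\bigcup_i\chi_w(i)$ and $\bigcup_i\chi_{w'}(i)$ share at most $L/4$ elements.*

*(b) Say that a word over $[b]$* contains *$w$ if it has a subsequence $q_2,\dots,q_r$ with $q_i\in\chi_w(i)$. Fix a word of length at most $L\Gamma$, and all of a nonempty context except its last symbol $\tau\in[M]$. The word contains that context for at most $N$ values of $\tau$.*

*Proof.* Choose the assignments independently and uniformly. Two unions share $j$ or more elements with probability at most $\binom aj(a/b)^j\le1/j!$. There are at most $(rM)^{2T}=\exp(O(kT^2\log T))$ pairs. Since $L=T^3$, (a) holds with probability tending to one.

A fixed word contains a fixed context with probability at most

$$\Big(\frac{4L\Gamma}{r}\Big)^{r-1}\Big(\frac{2L}{b}\Big)^{r-1}=2^{1-r}.$$

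The first factor bounds the number of subsequences. Thus each instance of (b) fails with probability at most $(M2^{1-r})^N\le2^{-N}$. There are only $\exp(\mathrm{poly}(T))$ instances. □

We fix these codes and make them public. Write states as $X=(s,y,z)$ with $s$ scalar, and define

$$v(w;\tau)=\big(1,\phi(w),\phi(w;\tau)\big),\qquad g_{w;\tau}(X)=\delta s-(1+\delta)\langle\phi(w),y\rangle+\langle\phi(w;\tau),z\rangle.$$

The linear functional $g_{w;\tau}$ has norm at most 2, and

$$g_{w;\tau}(v(w';\tau'))\in\begin{cases}\{0\}&w'=w,\ \tau'=\tau,\\ [-1-\eta,-1+\eta]&w'=w,\ \tau'\ne\tau,\\ [2\delta/3,4\delta/3]&w'\ne w.\end{cases} \tag{6}$$

An input consists of $b$ blocks, each of the size of a state. Let $w$ have level less than $T$, let $\boldsymbol\tau\in[M]^r$, and put $\tau_0=1$. Define $U(w,\boldsymbol\tau)$ to have block

$$v\big((w,(i,\tau_{i-1}));\tau_i\big)$$

at each position $q\in\chi_w(i)$, for $i\in[r]$, and zero blocks elsewhere.

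Let $\mathcal C_0$ be the convex hull of the $U(\emptyset,\boldsymbol\tau)$. For $1\le t<T$, let $\mathcal C_t$ be the convex cone generated by the pairs $(v(w;\tau_r),U(w,\boldsymbol\tau))$ with $w$ of level $t$.

### B. Dynamics and costs

Take the $b$-ary tree with equally likely children and $x_\bullet=0$. Child $q$ of node $\nu$ has state $\sqrt b\,u_\nu^{(q)}$, where $u_\nu^{(q)}$ is block $q$ of the input. Let $\mathcal U_t=[-b^{t/2},b^{t/2}]^m$. The nonterminal costs are

$$\tfrac12\|x\|^2+\tfrac12\|u\|^2+\tfrac\kappa2\operatorname{dist}^2((x,u),\mathcal C_t),$$

with $\operatorname{dist}(u,\mathcal C_0)$ in place of the distance at the root.

The hidden data are independent uniform symbols $\sigma_1,\dots,\sigma_K\in[M]$. A *task* of level $t$ is a string $I\in[r]^t$. Tasks of level $T$ are called *steps*, and are numbered $1,\dots,K$ lexicographically. Each task covers an interval of steps. Let $\sigma(I)$ be the symbol of its last step.

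Define a context $w(I)$ and a set $\mathcal S(I)$ of *active nodes* recursively. Start from $w(\emptyset)=\emptyset$ and $\mathcal S(\emptyset)=\{\bullet\}$. With the convention $\sigma(I,0)=1$, put

$$w(I,i)=\big(w(I),(i,\sigma(I,i-1))\big).$$

Let $\mathcal S(I,i)$ consist of the children of nodes in $\mathcal S(I)$ with labels in $\chi_{w(I)}(i)$. Distinct tasks have disjoint active sets, and level $t$ has $a^t$ active nodes. The definitions give two facts.

- **(D1)** The context and active leaves of step $j$ depend only on $\sigma_{<j}$. For $j\ge2$, the context displays $\sigma_{j-1}$ at a position determined by $j$.
- **(D2)** If a task has last index at least 2 and starts at step $j+1$, the last symbol of its context is $\sigma_j$. The rest of its context and its active nodes depend only on $\sigma_{<j}$.

Write $g_I=g_{w(I);\sigma(I)}$ and

$$h^0(X)=\max\{0,\ -\delta s+\tfrac\delta2\|(y,z)\|\}.$$

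For a leaf $\nu\in\mathcal S(I)$, put $h_\nu=\max\{h^0,\ -g_I-12/\sqrt\kappa\}$. For inactive leaves, put $h_\nu=h^0$. The terminal costs are

$$\ell_\nu(x)=\tfrac12\|x\|^2+NH_\nu(x/\sqrt N),\qquad H_\nu(X)=\min_Y\Big\{\sqrt\kappa\,h_\nu(Y)+\tfrac\kappa2\|X-Y\|^2\Big\}.$$

Let $H^0$ and $\ell^0$ be the functions obtained from $h^0$. Each $h_\nu$ is convex and 2-Lipschitz. Hence $H_\nu$ is convex with $\kappa$-Lipschitz gradient, the minimizing $Y$ is within $2/\sqrt\kappa$ of $X$, and

$$\max\{0,\sqrt\kappa\,h_\nu-2\}\le H_\nu\le\sqrt\kappa\,h_\nu. \tag{7}$$

All node costs are 1-strongly convex with $(1+\kappa)$-Lipschitz gradients. The numbers $n$, $m$ and $a$ are polynomial in $T$, and feasible scenario costs are at most $N^2\mathrm{poly}(T)$. The problem thus lies in $\mathcal P_C(N)$ for some $C=C(k)$.

### C. The first input

**Lemma VI.2.** *The optimal first input is within $1/4$ of $U^\sigma=U(\emptyset,(\sigma(1),\dots,\sigma(r)))$.*

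*Proof.* For a task $I$ of level $t<T$, define

$$G_I(U)=\frac2L\sum_{i=1}^r\ \sum_{q\in\chi_{w(I)}(i)}g_{(I,i)}(U^{(q)}).$$

We claim that for all $w$ of level $t$ and all $\boldsymbol\tau$,

$$G_I(U(w,\boldsymbol\tau))\le g_I(v(w;\tau_r)). \tag{8}$$

There are three cases, each using (6).

- If $w=w(I)$ and $\tau_i=\sigma(I,i)$ for every $i$, both sides vanish.
- If $w=w(I)$ and some symbol is wrong, the first wrong symbol has the correct context. The left side is at most $2(-1+\eta)+2r\cdot4\delta/3\le-3/2$. The right side is at least $-1-\eta$.
- If $w\ne w(I)$, at most $L/4$ terms are nonzero, by Lemma VI.1(a). All of them have wrong contexts. The left side is at most $\frac2L\cdot\frac L4\cdot\frac{4\delta}3=\frac{2\delta}3$, and the right side is at least this.

For $t\ge1$, the functional $g_I-G_I$ is therefore nonnegative on $\mathcal C_t$. Both it and $G_I$ have norm at most $a$.

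At level $t$, rescale to $(X_\nu,U_\nu)=b^{-t/2}(x_\nu,u_\nu)$. Each child's state is now exactly its block of the parent's input. Let $e_\nu$ be the distance to $\mathcal C_t$ in these variables. Then

$$F=\tfrac12\sum_\nu\|X_\nu\|^2+\tfrac12\sum_{\text{nonleaves}}\big(\|U_\nu\|^2+\kappa e_\nu^2\big)+\sum_{\text{leaves}}H_\nu(X_\nu).$$

Give the nonleaf nodes of each $\mathcal S(I)$ the input $U(w(I),(\sigma(I,i))_i)$, and give all others zero input. This policy is feasible and incurs no penalties. Its cost is $3\sum_{t=1}^Ta^t\le6\sqrt N$.

Now consider the optimal policy, and put $D_\nu=\max\{0,-g_I(X_\nu)\}$ for nonroot $\nu\in\mathcal S(I)$. There are $\sqrt N$ active leaves and at most $\sqrt N$ active nonleaves. Cauchy–Schwarz and (7) give

$$\sum_{\text{active nonleaves}}e_\nu\le\sqrt{12N/\kappa}\le\frac4{a^3},\qquad\sum_{\text{active leaves}}D_\nu\le\frac{6\sqrt N+14\sqrt N}{\sqrt\kappa}=\frac{20}{a^3}.$$

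By (8), at an active node that is neither the root nor a leaf, $D_\nu$ is at most $ae_\nu$ plus the sum of $D$ over its active children. Let $\bar U$ be the projection of $U_\bullet$ onto $\mathcal C_0$. Summing over the tree gives

$$-G_\emptyset(\bar U)\le20/a^3+4/a^2\le24/a^2.$$

The functional $G_\emptyset$ vanishes at $U^\sigma$ and is below $-1$ at every other generator of $\mathcal C_0$. So those generators have total weight at most $24/a^2$ in $\bar U$. The diameter of $\mathcal C_0$ is at most $2\sqrt{3a}\le a$. Hence $\|U_\bullet-U^\sigma\|\le4/a^3+24/a\le1/4$. □

### D. What a method can learn

Say that $X=(s,y,z)$ *touches* $w$ if $|\langle\phi(w),y\rangle|$, or some $|\langle\phi(w;\tau),z\rangle|$, exceeds $\frac\delta6\|(y,z)\|$.

**Lemma VI.3.** *A point touches at most $N$ contexts. If $\nu\in\mathcal S(I)$ is a leaf and $X$ does not touch $w(I)$, then $H_\nu=H^0$ near $X$.*

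*Proof.* Suppose $j$ code vectors have absolute inner product above $\delta/6$ with one unit vector. Summing them with suitable signs gives $j\delta/6\le\sqrt{j+j^2\eta}$, so $j\le72/\delta^2$. Applying this to $y$ and $z$ gives at most $144/\delta^2\le N$ contexts.

If $X$ does not touch $w(I)$, then $-g_I(X)\le h^0(X)$. By Lipschitz continuity, $h_\nu=h^0$ within distance $3/\sqrt\kappa$ of $X$. The envelopes then agree within distance $1/\sqrt\kappa$. □

Fix the method's random bits and truncate its plans to length $W$. Define an *ideal run* with a counter $j$, called its *progress*, which starts at zero. A visit is answered as follows.

- At an active leaf of a step up to $j$, use the true cost.
- At an active leaf of step $j+1$, use the true cost and increase $j$ by one.
- At any other leaf, use $\ell^0$.

We enforce the budgets $R$ and $W$ in this run as well. By (D1), everything that precedes the visit raising the progress to $j$ is determined by $\sigma_{<j}$.

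**Lemma VI.4.** *The real and ideal runs coincide with probability at least $1-1/N$.*

*Proof.* Consider a query answered with $\ell^0$, and let $x$ minimize $\ell^0+\psi$. If $\ell_\nu=\ell^0$ near $x$, then $x$ also minimizes $\ell_\nu+\psi$, by convexity, and the real answer is the same.

By Lemma VI.3, a first discrepancy therefore requires $x/\sqrt N$ to touch the context of some step $j'$ while the progress is at most $j'-2$. Such a point is determined by $\sigma_{<j'-1}$. By (D1) and Lemma VI.3, it touches that context with probability at most $N/M$. There are at most $WN$ queries and $K$ steps, and $WNK\cdot N/M\le1/N$. □

### E. The cost of following an old plan

A segment of a plan *traverses* a task if it has a subsequence consisting of one active leaf of each of the task's steps, in order. A task starting at step $j+1$ is *fresh* for a plan of the ideal run if its last index is at least 2 and the plan was made at progress less than $j$.

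**Lemma VI.5.** *With probability at least $1-1/N$, the following holds for every plan and every task $I$ that is fresh for it. If $I$ has level $t$, each segment traversing $I$ has at least $\Gamma^{T-t}$ entries whose scenarios pass through $\mathcal S(I)$.*

*Proof.* Let $t<T$ and fix a starting position in the plan. From there, read the first $\lfloor\Gamma^{T-t}\rfloor$ entries that pass through $\mathcal S(I)$, or all of them if there are fewer. Each has a label in $[b]$ at level $t+1$. Write down a label whenever its count reaches a multiple of

$$\lceil\Gamma^{T-t-1}/L\rceil.$$

The resulting word has length at most $L\Gamma$.

Suppose $I$ starts at step $j+1$, and condition on $\sigma_{<j}$. By (D2), this fixes all the plans for which $I$ is fresh, their words, and all of $w(I)$ except its last symbol $\sigma_j$. By Lemma VI.1(b), each word contains $w(I)$ with probability at most $N/M$. There are at most $2K$ tasks, $R$ plans and $W$ starting positions. Since $2KRW\cdot N/M\le1/N$, we may assume that no word contains the corresponding context.

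We now use downward induction on $t$. The case $t=T$ is immediate. Suppose a segment traverses a fresh task $I$ with fewer than $\Gamma^{T-t}$ entries through $\mathcal S(I)$. Split it into consecutive parts traversing $(I,1),\dots,(I,r)$.

For $i\ge2$, the task $(I,i)$ is also fresh. Part $i$ therefore has at least $\Gamma^{T-t-1}$ entries through $\mathcal S(I,i)$. One of the $L$ labels in $\chi_{w(I)}(i)$ occurs among them at least $\lceil\Gamma^{T-t-1}/L\rceil$ times, so it is written down during that part. The word obtained from the start of the segment thus contains $w(I)$, a contradiction. □

*Proof of Theorem IV.2.* Let $t\ge1$ be least with $r^t\ge4R$. Since $R\le N^{1/4}$ and $K=N^{k/(2(k+1))}\ge N^{1/3}$, we have $t\le T$.

Suppose that the ideal run reaches progress $K$ and that the conclusion of Lemma VI.5 holds. Call a level-$t$ task covering steps $j+1,\dots,j'$ *interrupted* if a plan is made at a progress in $[j,j'-1]$. Each plan interrupts at most one such task. At least $r^t/2$ tasks have last index at least 2, so at least $r^t/4$ of these are uninterrupted.

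Each of them is traversed by a segment of a single plan for which it is fresh. These segments consist of disjoint sets of visits. Using $r^t\le4Rr$, we obtain

$$W\ge\frac{r^t}4\,\Gamma^{T-t}\ge\frac{K^3}{4\cdot16^T\,r^{2t}}\ge\frac{K^3}{64\cdot16^T\,r^2R^2}\ge\frac{N^{3/2-\gamma/2}}{R^2}. \tag{9}$$

The last inequality follows from $16^Tr^2=N^{o(1)}$ and the choice of $k$.

If $W$ is below the right side of (9), the ideal run thus reaches progress $K$ with probability at most $1/N$. When it does not, its output is determined by $\sigma_{<K}$. Different values of $\sigma_K$ give vectors $U^\sigma$ more than distance 1 apart. By Lemma VI.2, the output is correct for at most one of the $M$ values.

Together with Lemma VI.4, this bounds the real success probability by $3/N$. The bound holds for every choice of the method's random bits. Averaging over them, some problem in the family is solved with probability at most $3/N<2/3$. □

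## VII. Conclusive remarks

For ill-conditioned SMPC problems with polylogarithmic horizon and dimensions, the worst-case advantage of incremental methods comes from choosing scenarios in response to the computation. No metric, gradient table or stopping rule recovers that advantage under a fixed sampling law. Revising the order $R$ times reduces the number of visits by a factor of about $R^2$, until the linear bound is reached.

These are statements about oracle complexity. The method of §V has large polynomial overheads and is not proposed as a practical solver. The lower bound needs dimensions that grow with $\log N$, a condition number of about $N$, and scenario-dependent nonquadratic terminal costs. It does not exclude gains on particular problems, such as those observed in [1]. The joint dependence on $R$ and on condition numbers much smaller than $N$ is not determined here.
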